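\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}

\DeclareMathOperator{\offline}{Offline}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Online Machine Minimization with Precedence Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study online machine minimization when each job is a directed acyclic graph of unit tasks with one release time and one deadline, and the graph is revealed in full at the release time. Without precedence constraints the optimal competitive ratio is $e$, and for chains it is $O(\log\log m)$, where $m$ is the offline optimum. We show that for general graphs the optimal ratio is $\Theta(m)$. A deterministic algorithm, whose running time we do not bound, uses $O(m^2)$ machines. Every algorithm, randomized or not, can be forced to use more than $m(m-1)/2$ machines, even by fork--join jobs. When all jobs share a deadline, $\Omega(m^2)$ machines are still needed for series-parallel jobs, and $\Omega(m^{3/2})$ for fork--join jobs. These lower bounds require jobs that both fork and join: if every job is an in-tree or an out-tree, we give an $O(\log\log m)$-competitive algorithm.
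\end{abstract}

\section{Introduction}
\label{sec:introduction}

In {\em online machine minimization}, jobs with hard deadlines arrive over time and must be completed on as few identical machines as possible. Devanur, Makarychev, Panigrahi and Yaroslavtsev~\cite{DMPY14} treated two cases in which the competitive ratio is constant. If all jobs have unit length and the offline optimum is $m$, then $\lceil em\rceil$ machines suffice, and the factor $e$ cannot be lowered (see also~\cite{BKP07}). If all jobs have the same deadline, then $O(m)$ machines suffice for arbitrary lengths. The first case concerns work that is fully parallel, and the second concerns jobs that are fully sequential. A typical parallel program alternates between the two. We ask whether the ratio stays constant for such jobs, at least when their deadlines are equal.

The model is as follows. Time consists of slots $0,1,2,\dots$, and $[a,b)$ denotes the slots $a,\dots,b-1$. A {\em job} $j$ is a directed acyclic graph (DAG) of unit {\em tasks}, together with a {\em window} $I_j=[r_j,d_j)$. Each task must run in a slot of $I_j$, later than all its predecessors. We assume that the longest chain of every job fits in its window. The number of machines used by a schedule is the largest number of tasks that it runs in one slot. An online algorithm learns the whole graph and the deadline of job $j$ at time $r_j$. It is $\rho(m)$-competitive if it meets all deadlines with at most $\rho(m)\,m$ machines whenever the instance is feasible on $m$ machines. Randomized algorithms face an oblivious adversary.

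Jobs with a single task give the unit-length problem of~\cite{DMPY14}. Jobs that are chains give the classical problem with preemption and migration, for which Im, Moseley, Pruhs and Stein~\cite{IMPS17} obtained the ratio $O(\log\log m)$. A {\em fork--join} job is a sequence of nonempty {\em layers}, in which every task of a layer precedes every task of the next one. Our main result is that the optimal ratio for DAG jobs is $\Theta(m)$, and that fork--join jobs already attain it.

\begin{theorem}
\label{thm:main}
There is a deterministic online algorithm that, without knowing $m$, meets all deadlines with at most $280m^2$ machines on every instance of DAG jobs that is feasible on $m$ machines.

Conversely, let $m\ge1$ and $\delta>0$. For every randomized online algorithm, even one that knows $m$, there is an instance of fork--join jobs, feasible on $m$ machines, on which the algorithm misses a deadline or uses more than $\binom m2$ machines with probability at least $1-\delta$.
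\end{theorem}

The theorem measures only the cost of not knowing the future. The algorithm computes optimal offline schedules, which is NP-hard for general graphs, and the instances in the lower bound are very large compared with $m$.

The lower bound rests on the fact that a job that has fallen behind cannot catch up, however many machines it is given. We first release so many jobs that the algorithm must delay most of them, while the offline schedule can keep any one of them on time. That job is wide, except for occasional gaps in which it needs one machine. In each gap we release a hard instance for $m-1$ machines. Offline the two fit together. Online the delay has moved the wide layers onto the gaps, so the loads add up. Each level of this recursion costs the offline schedule one more machine, whereas level $m$ costs the online algorithm $m-1$ more.

We next impose both restrictions of~\cite{DMPY14} together: unit tasks and a common deadline. A job is {\em series-parallel} if its precedence order is built from single tasks by series and parallel compositions.

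\begin{theorem}
\label{thm:equal}
Let $m\ge12$. For every randomized online algorithm, even one that knows $m$, there are instances with a common deadline, feasible on $m$ machines, on which with probability at least $1/2$ the algorithm misses a deadline or uses more than
\begin{enumerate}
\item[(a)] $\frac12\lfloor m/4\rfloor^2$ machines, where all jobs are series-parallel;
\item[(b)] $2\lfloor\sqrt{m/12}\rfloor^3$ machines, where all jobs are fork--join.
\end{enumerate}
\end{theorem}

Thus the ratio for DAG jobs remains $\Theta(m)$ under a common deadline. For fork--join jobs with a common deadline we leave a gap between $\Omega(\sqrt m)$ and $O(m)$.

Finally, these lower bounds need forks and joins within the same job. With only one of the two, the bound of~\cite{IMPS17} for chains can be recovered.

\begin{theorem}
\label{thm:trees}
If every job is an in-tree or an out-tree, there is a deterministic $O(\log\log(m+2))$-competitive algorithm that does not need to know $m$.
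\end{theorem}

\noindent
{\bf Related Work.}
Hu~\cite{Hu61} studied the offline problem of finishing a tree of unit tasks by a deadline on the fewest machines. The online problem for chains goes back to Phillips, Stein, Torng and Wein~\cite{PSTW97}, who proved a lower bound of $5/4$. Chen, Megow and Schewior~\cite{CMS18} gave the ratio $O(\log m)$. This was improved to $O(\log m/\log\log m)$ by Azar and Cohen~\cite{AC18}, and then to $O(\log\log m)$ in~\cite{IMPS17}. Constant ratios for several special cases appear in~\cite{CMS14}.

Our algorithms are assembled from the tools of those papers. The budget rule and its analysis by critical sets are from~\cite{CMS18}. The observation that this rule needs only $O(m)$ machines for very tight jobs is from~\cite{IMPS17}, as are the doubly exponential grouping and the shortest-first priority of Section~\ref{sec:trees}. We prove the versions that we need. What is new in the upper bounds is the reduction of DAGs and trees to these tools.

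Unbounded ratios were known when preemption is forbidden (Saha~\cite{Saha13}) and when migration is forbidden (Chen, Megow and Schewior~\cite{CMS16}). Those constructions also nest instances inside the window of an earlier job, but they exploit the fact that a started job is tied to its machine. Here a job may be paused or moved after any slot. We know of no earlier super-constant lower bound for identical machines under these rules.

DAG jobs with deadlines have mostly been studied with faster machines. Bonifaci, Marchetti-Spaccamela, Stiller and Wiese~\cite{BMSW12} showed that earliest deadline first meets all deadlines on $m$ machines of speed $2-1/m$. By Theorem~\ref{thm:main}, the same guarantee at unit speed takes $\Theta(m^2)$ machines.

\section{Deterministic Algorithm for General Precedence Constraints}
\label{sec:upper}

This section proves the first half of Theorem~\ref{thm:main}. Until its last paragraph, we assume that the algorithm is given a number $m$ of machines on which the instance is feasible. A task is {\em ready} in a slot if its job has been released, its predecessors ran in earlier slots, and it has not yet run.

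Consider a finite family of pairs $(I_j,\ell_j)$, where $I_j$ is a nonempty interval of slots and $\ell_j\ge0$ is an integer. We call the family {\em $m$-feasible} if there are sets $A_j\subseteq I_j$ with $|I_j\setminus A_j|\le\ell_j$ such that no slot lies in more than $m$ of them. In that case, every subfamily $\mathcal F$ and every finite set $S$ of integers satisfy
\begin{equation}
\label{eq:load}
\sum_{j\in\mathcal F}\big(|S\cap I_j|-\ell_j\big)\le\sum_{j\in\mathcal F}|S\cap A_j|\le m|S|.
\end{equation}

For each job $j$, fix a shortest schedule of $j$ alone on $m$ machines. Let $p_j$ be its length, and call $\ell_j=|I_j|-p_j$ the {\em laxity} of $j$. An offline schedule on $m$ machines works on $j$ in at least $p_j$ slots, since deleting the other slots leaves a schedule of $j$. Hence the pairs $(I_j,\ell_j)$ are $m$-feasible. Job $j$ is {\em tight} if $|I_j|\ge12m\ell_j$, and {\em loose} otherwise.

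The following rule, from~\cite{CMS18}, applies to any family in which each pair is revealed by the first slot of its interval.

\medskip
\noindent
\textbf{Budget rule.} Let $N=16m+1$. Order the intervals by left endpoint, breaking ties in a fixed way, and call the later ones {\em younger}. Interval $I_j$ has accounts $0,\dots,N-1$, each of which starts with $\lfloor\ell_j/(4mN)\rfloor$ tokens. In slot $t$, set a counter $c$ to $0$ and scan the intervals containing $t$ from youngest to oldest. If account $c$ of the scanned interval holds a token, remove one token and skip the interval. Otherwise {\em select} the interval and increase $c$ by one. The rule fails if $c$ reaches $N$.

\medskip
\noindent
\textbf{Algorithm.} Apply the budget rule to the tight jobs. Whenever an unfinished job is selected, run the next step of its fixed schedule. Give the loose jobs $36m^2$ further machines. In each slot, run on these machines as many ready tasks as possible from the loose jobs whose windows contain the slot, preferring jobs with shorter windows.

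\medskip
\noindent
\textbf{Analysis.} We begin with a form of the critical-set bound of~\cite{CMS18,AC18,IMPS17}. A two-sided enlargement similar to the one in our proof is used in~\cite{Bid26}.

\begin{lemma}
\label{lem:critical}
Let $g\ge2$ and $q\ge0$ be integers, and let $T$ be a finite set of slots. Suppose that every pair in an $m$-feasible family satisfies $|I_j|\ge2g\ell_j$ and $g^q|T\cap I_j|\ge2\ell_j$. Then
\[
\sum_j|T\cap I_j|\le4(q+1)m|T|.
\]
\end{lemma}

\begin{proof}
For each integer $h\ge1$ we construct a set $S_h$ of $2h|T|$ integers such that every interval $I$ satisfies
\[
|S_h\cap I|\ge\min\{|I|,\;h|T\cap I|\}.
\]
Go through $T$ in any order. Let each $t\in T$ claim the $h$ smallest unclaimed integers that are at least $t$, and the $h$ largest unclaimed integers that are less than $t$. Let $S_h$ be the set of claimed integers. If some $u\in I$ is never claimed, then each $t\in T\cap I$ has claimed $h$ integers between $t$ and $u$, and these lie in $I$. This proves the inequality.

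Assign $j$ to class $i$, where $i\in\{0,\dots,q\}$ is the least index with $g^i|T\cap I_j|\ge2\ell_j$. Then $g^i|T\cap I_j|\le|I_j|$. This is clear for $i=0$, and for $i>0$ minimality gives $g^i|T\cap I_j|<2g\ell_j\le|I_j|$. With $h=g^i$, every $j$ in class $i$ therefore has
\[
|S_h\cap I_j|-\ell_j\ge h|T\cap I_j|/2.
\]
By~\eqref{eq:load}, the sum of $|T\cap I_j|$ over class $i$ is at most $(2/h)\,m|S_h|=4m|T|$. There are $q+1$ classes.
\end{proof}

\begin{lemma}
\label{lem:budget}
On an $m$-feasible family with $|I_j|\ge12m\ell_j$ for all $j$, the budget rule never fails. It selects at most $16m$ intervals in each slot, and it skips $I_j$ in at most $\ell_j/(4m)$ slots.
\end{lemma}

\begin{proof}
The last two claims follow from the first and the number of tokens. Suppose that the rule first fails in slot $t^*$, by selecting $I_{j^*}$.

Write $(j,c,t)$ for the event that $I_j$ is selected in slot $t$ while the counter equals $c$. For such a triple, let $W(j,c,t)$ consist of $t$ and the earlier slots in which account $c$ of $I_j$ lost a token. That account is empty at time $t$, so $|W(j,c,t)|>\ell_j/(4mN)$. In every slot $t'\in W(j,c,t)$, exactly $c$ intervals younger than $I_j$ were selected. They give triples $(j',c',t')$ for $c'=0,\dots,c-1$, which we call {\em children} of $(j,c,t)$.

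Call $(j^*,N-1,t^*)$ and all its descendants {\em critical}, and call their intervals critical too. Let $T$ be the union of the sets $W$ of the critical triples.

We claim that for each critical triple $(j,c,t)$, at least $N-1-c$ critical intervals are older than $I_j$ and contain $t$. These intervals start no later than $I_j$, so they then contain all of $W(j,c,t)$. The claim is trivial for $(j^*,N-1,t^*)$. Suppose that it holds for $(j,c,t)$, and let $(j',c',t')$ be a child. The slot $t'$ lies in those $N-1-c$ intervals, in $I_j$, and in the $c-1-c'$ intervals selected in slot $t'$ after $I_{j'}$ and before the scan reached $I_j$. These are $N-1-c'$ critical intervals older than $I_{j'}$, which proves the claim.

A slot of $W(j,c,t)$ thus lies in $N-1-c$ older critical intervals, in $I_j$, and in $c$ younger critical intervals. Summing over the critical intervals gives $\sum_j|T\cap I_j|\ge N|T|$. On the other hand, each of them has $|T\cap I_j|>\ell_j/(4mN)$, and $(6m)^3\ge8mN$. Lemma~\ref{lem:critical} with $g=6m$ and $q=3$ bounds the same sum by $16m|T|$. Since $T$ is nonempty, this is a contradiction.
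\end{proof}

By Lemma~\ref{lem:budget}, a tight job $j$ is selected in at least $|I_j|-\ell_j=p_j$ slots, so it meets its deadline. The tight jobs use at most $16m^2$ machines.

Now let $j$ be loose. Call a slot of $I_j$ {\em blocked} if some ready task of $j$ is not run in it. In a blocked slot, all $36m^2$ machines work on jobs whose windows meet $I_j$ and are no longer than $I_j$. These windows lie in an interval of $3|I_j|$ slots, so these jobs have at most $3m|I_j|$ tasks in total. The number of blocked slots is therefore at most $|I_j|/(12m)<\ell_j$. As in Graham's analysis of list scheduling~\cite{Graham66}, every other slot shortens the longest remaining chain of $j$ by one, until $j$ is finished. That chain initially has at most $p_j$ tasks, so $j$ meets its deadline. In all, the algorithm uses at most $52m^2$ machines.

We remove the knowledge of $m$ by doubling, as in~\cite{CMS14}. Let $\offline(t)$ be the optimum for the jobs released up to time $t$. Send the jobs released at time $t$ to a copy of the algorithm whose parameter $\mu$ is the least power of two with $\mu\ge\offline(t)$. The jobs of this copy are feasible on $\mu$ machines, and $\mu<2m$. Summing over the copies gives at most $52\cdot\frac43\cdot(2m)^2<280m^2$ machines.

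\section{Quadratic Lower Bound}
\label{sec:lower}

We turn to the second half of Theorem~\ref{thm:main}. Consider a fork--join job with $p$ layers and window $[r,d)$. We number its layers $r,r+1,\dots,r+p-1$, so that layer $t$ runs in slot $t$ if the job is never delayed. Its laxity is $\ell=d-r-p$. This agrees with Section~\ref{sec:upper}, because our layers will have at most $m$ tasks.

In a given schedule, a slot $t\ge r$ is {\em lost} for the job if the job is unfinished at the start of $t$ and none of its layers is finished in $t$. The {\em lag} of the job at time $t$ is the number of slots lost before $t$. The lag never decreases, and it never exceeds $\ell$ if the deadline is met. At most one layer is finished per slot, so the job is unfinished at the start of every slot in $[r,r+p)$.

\begin{lemma}
\label{lem:layer}
Let $r<t<r+p$, and suppose that neither $t-1$ nor $t$ is lost. If the lag at time $t$ is $s$, then all tasks of layer $t-s$ run in slot $t$.
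\end{lemma}

\begin{proof}
Exactly $t-r-s$ layers are finished before slot $t$. So layer $t-s-1$ is finished in slot $t-1$, and layer $t-s$ is finished in slot $t$. No task of layer $t-s$ was ready before slot $t$.
\end{proof}

The following gadget forces a lag. A {\em selector} with release time $r$ and parameter $\Delta\ge1$ consists of $K$ fork--join jobs released at $r$. Job $a$ has laxity $\ell_a$ and $p_a>\ell_a$ layers, where
\[
\ell_1=2\Delta,\qquad\ell_{a+1}=\ell_a+p_a .
\]
Its deadline is thus $r+\ell_{a+1}$. Its first $\ell_a$ layers are single tasks. The remaining layers are numbered by the interval $[r+\ell_a,\,r+p_a)$, which we call the {\em arena} of job $a$. We are free to choose $p_a$ and the sizes of these layers once $\ell_a$ is known.

\begin{lemma}
\label{lem:selector}
Every selector has the following properties.
\begin{enumerate}
\item[(i)] For each $a$ there is a schedule that meets all deadlines and runs every layer $t$ of job $a$ in slot $t$. It runs no other job during the arena of $a$. In any other slot, it runs at most one task of job $a$ and at most one layer from the other jobs.
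\item[(ii)] If a schedule runs at most $M$ tasks in each slot of $[r,r+2\Delta)$, then at most $2M$ jobs have lag less than $\Delta$ at time $r+2\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), run each job $b\ne a$ during $[r+\ell_b,\,r+\ell_{b+1})$, one layer per slot. These intervals are disjoint from each other and from $[r+\ell_a,\,r+\ell_{a+1})$, which contains the arena of $a$. For (ii), a job with lag less than $\Delta$ has run more than $\Delta$ tasks, and at most $2\Delta M$ tasks have run in total.
\end{proof}

\begin{lemma}
\label{lem:lower}
For all $m\ge1$ and $\delta>0$, there is a finitely supported distribution on instances of fork--join jobs, each feasible on $m$ machines, with the following property. Every deterministic online algorithm misses a deadline or uses more than $\binom m2$ machines with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=1$, a single task suffices. Let $m\ge2$, and let $\mathcal D$ be the distribution for $m-1$ and $\delta/4$. Choose $\Delta$ so that all windows in its support lie in $[0,\Delta)$. Put $M=\binom m2$ and $K=\lceil4M/\delta\rceil$.

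\medskip
\noindent
\textbf{Adversary.} At time $0$, release a selector with $K$ jobs and parameter $\Delta$. The arena of job $a$ consists of $2\ell_a$ consecutive {\em rounds}. A round has $\ell_a$ slots whose layers have $m-1$ tasks each, followed by a {\em gap} of $\Delta$ slots whose layers have one task each. Thus $p_a=\ell_a+2\ell_a(\ell_a+\Delta)$. Now choose $a$ uniformly from $\{1,\dots,K\}$. In each gap of job $a$, release an independent sample from $\mathcal D$, translated in time to that gap.

\medskip

The instance is feasible on $m$ machines. Schedule the selector by Lemma~\ref{lem:selector}(i). This takes at most $1+(m-1)$ machines in any slot, and only one machine in the gaps of job $a$. Each sample fits on the other $m-1$ machines.

Fix a deterministic algorithm. Let $E_1$ be the event that it runs at most $M$ tasks in each slot of $[0,2\Delta)$ and that job $a$ has lag less than $\Delta$ at time $2\Delta$. Nothing released before time $2\Delta$ depends on $a$. Lemma~\ref{lem:selector}(ii) therefore gives $\Pr[E_1]\le2M/K\le\delta/2$.

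Call a gap of job $a$ {\em calm} if the algorithm meets all deadlines of its sample and never runs more than $\binom{m-1}2$ tasks of that sample in one slot. Once we condition on $a$ and on the earlier samples, the treatment of this sample is itself a deterministic online algorithm. So each gap is calm with probability at most $\delta/4$. Let $E_2$ be the event that at least $\ell_a$ of the $2\ell_a$ gaps are calm. By Markov's inequality, $\Pr[E_2]\le\delta/2$.

Suppose that neither event occurs, and that the algorithm meets all deadlines on at most $M$ machines. More than $\ell_a$ gaps are not calm, and job $a$ loses at most $\ell_a$ slots. Hence some round has no lost slot and has a gap $[h,h+\Delta)$ that is not calm. In some slot $t$ of this gap, the algorithm runs more than $\binom{m-1}2$ tasks of the sample.

Since $E_1$ does not occur, the lag $s$ of job $a$ at time $t$ satisfies $\Delta\le s\le\ell_a$. Then $t-s\in[h-\ell_a,h)$, so layer $t-s$ has $m-1$ tasks. Slots $t-1$ and $t$ both belong to the round, and by Lemma~\ref{lem:layer} all these tasks run in slot $t$. The load in slot $t$ exceeds
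\[
\binom{m-1}2+(m-1)=M,
\]
which is a contradiction.
\end{proof}

A randomized algorithm is a distribution on deterministic ones. By averaging, it fails with probability at least $1-\delta$ on some instance in the support. This completes the proof of Theorem~\ref{thm:main}.

\section{Lower Bounds with Equal Deadlines}
\label{sec:equal}

We now prove Theorem~\ref{thm:equal}. An early deadline can be simulated by a chain that runs until the common deadline, but each such chain occupies a machine to the end. The previous construction has far too many subinstances for that. We will instead release each level of the recursion only once, and arrange in advance for the wide layers to collide under every choice of distinct lags.

Fix positive integers $k$, $B$ and $K$. Color the slots by a sequence $\chi(0),\chi(1),\dots$ over $\{1,\dots,k\}$ in which every finite word occurs infinitely often. The concatenation of all finite words is such a sequence.

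By downward induction on $i$, we define a {\em stage} $(i,r,\Delta)$ for all $r\ge0$ and $\Delta\ge2$. Each stage has a {\em span}, which is a finite interval starting at $r$. Stage $(k+1,r,\Delta)$ has no jobs. Its span consists of $\Delta$ consecutive {\em blocks}, each just long enough for every word of length $\Delta$ to occur among its colors.

For $i\le k$, the stage consists of $K$ fork--join jobs released at $r$, called {\em candidates}. We give two constructions below. Both have the following properties.
\begin{enumerate}
\item[(S1)] Candidate $a$, of laxity $\ell_a$, has an {\em arena} inside the span of the stage. The arena is the span of a stage $(i+1,u_a,\Delta+\ell_a)$ with $u_a\ge r+2\Delta$. For every $t$ in its arena, the candidate has a layer $t$. This layer has $B$ tasks if $\chi(t)=i$, and one task otherwise.
\item[(S2)] If a schedule runs at most $kB/2$ tasks in each slot of $[r,r+2\Delta)$, then at most $K/4$ candidates have lag less than $\Delta$ at time $r+2\Delta$.
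\end{enumerate}

\noindent
\textbf{Adversary.} Release stage $(1,0,2)$. {\em Mark} one of its candidates uniformly at random, and release the stage that spans the arena of this candidate. Continue in this way up to stage $k+1$.

\begin{lemma}
\label{lem:stages}
With probability at least $1/2$, a deterministic online algorithm misses the deadline of a candidate or uses more than $kB/2$ machines.
\end{lemma}

\begin{proof}
Let $(i,r_i,\Delta_i)$ be the $i$th stage released. For $i\le k$, call it {\em evaded} if the algorithm runs at most $kB/2$ tasks in each slot of $[r_i,r_i+2\Delta_i)$ and the marked candidate has lag less than $\Delta_i$ at time $r_i+2\Delta_i$. By (S1), nothing released before that time depends on the mark. By (S2), the stage is evaded with probability at most $1/4$. So with probability at least $1/2$, the set $G$ of stages that are not evaded has more than $k/2$ elements.

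Suppose that this happens, and that the algorithm meets all deadlines on at most $kB/2$ machines. The marked candidate of stage $i$ has laxity $\Delta_{i+1}-\Delta_i$. Together, the marked candidates therefore lose fewer than $\Delta_{k+1}$ slots. Hence none of them loses a slot in some block of stage $k+1$. This block lies in all their arenas.

For $i\in G$, let $s_i$ be the lag of the marked candidate of stage $i$ during the block. We have $\Delta_i\le s_i<\Delta_{i+1}$, so these lags are distinct and less than $\Delta_{k+1}$. Thus some word of length $\Delta_{k+1}$ has the letter $i$ exactly $s_i$ positions before its last position, for every $i\in G$. Let $t$ be the last slot of an occurrence of this word in the block. Then $\chi(t-s_i)=i$ for all $i\in G$, and $t-1$ also lies in the block. By Lemma~\ref{lem:layer}, slot $t$ has load at least $|G|B>kB/2$, a contradiction.
\end{proof}

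It remains to construct the stages so that the instance has a common deadline and is feasible on $m$ machines. Theorem~\ref{thm:equal} then follows by averaging, as before. In both constructions the common deadline is $D$, where $[0,D-1)$ is the span of stage $(1,0,2)$.

\medskip
\noindent
\textbf{Series-parallel jobs.} Let $k=B=\lfloor m/4\rfloor$ and $K=4kB$. Stage $(i,r,\Delta)$ is a selector with release time $r$ and parameter $\Delta$, and its span is $[r,r+\ell_{K+1})$. For $a=1,\dots,K$ in turn, choose $p_a$ so that the arena of job $a$ is the span of stage $(i+1,r+\ell_a,\Delta+\ell_a)$. Fill the arena as in (S1). Property (S2) is Lemma~\ref{lem:selector}(ii).

We combine the candidates of a stage into one job with window $[r,D)$. Add a {\em clock}, which is a chain of $D-r$ tasks and so must run one task in each slot. Let the last layer of candidate $a$ precede the clock task of slot $r+\ell_{a+1}$. This enforces exactly the deadline of candidate $a$, so Lemma~\ref{lem:stages} still applies. The resulting order is series-parallel. To build it, start with the clock tasks before the first deadline. Then repeatedly place the next candidate in parallel with everything built so far, and append the next segment of the clock in series.

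Offline, schedule each stage by Lemma~\ref{lem:selector}(i), with $a$ its marked candidate. The clocks need $k$ machines. In slot $t$, only the marked candidate of stage $\chi(t)$ can run more than one task, so the marked candidates need at most $B+k$ machines. The unmarked candidates of a stage run one at a time, inside the span of that stage and outside the span of the next. Over all stages, they need at most $B$ machines. The total is at most $2B+2k\le m$, which proves part~(a).

\medskip
\noindent
\textbf{Fork--join jobs.} Let $k=\lfloor\sqrt{m/12}\rfloor$, $K=4k$ and $B=4k^2$. In stage $(i,r,\Delta)$, every candidate has laxity $\ell=2K\Delta$. Put $u_1=r+\ell$. The arena of candidate $a$ is the span of stage $(i+1,u_a,\Delta+\ell)$, and we define $u_{a+1}$ by writing this arena as $[u_a,u_{a+1}-\ell)$. The span of the stage is $[r,u_{K+1})$. This determines all spans, and hence $D$.

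Each candidate is a separate job with deadline $D$ and $D-r-\ell$ layers. Its first $2\Delta$ layers have $B$ tasks each, its arena is filled as in (S1), and all other layers are single tasks. To check (S2), note that at most $\Delta kB$ tasks run in $[r,r+2\Delta)$, while a candidate with lag less than $\Delta$ has run more than $\Delta B$ of them. So at most $k=K/4$ candidates have such a lag.

Offline, start the marked candidate at time $r$ and the others at times $r+2\Delta,r+4\Delta,\dots,r+2(K-1)\Delta$. Run each of them at one layer per slot. All delays are less than $\ell$, so all deadlines are met. Call a layer {\em wide} if it has $B$ tasks. The initial wide layers of the stage run in distinct slots of $[r,u_1)$. The later wide layers of an unmarked candidate $b$ run in $[u_b,u_{b+1})$. All these slots lie inside the span of the stage and outside the span of the next. So over all stages, each slot has at most one wide layer of these two kinds.

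The arenas of the marked candidates add at most one more wide layer in slot $t$, from stage $\chi(t)$. There are $kK=B$ jobs in all, so the load is at most $3B\le m$. Since $kB/2=2k^3$, this proves part~(b).

\section{Online Machine Minimization for Trees}
\label{sec:trees}

In this section we prove Theorem~\ref{thm:trees}. The doubling argument of Section~\ref{sec:upper} loses only a constant factor, so we assume that $m$ is known.

View each job $j$ as a rooted tree. The root is the first task of an out-tree and the last task of an in-tree. Link every non-leaf task to one child whose subtree has maximum height. This splits the tree into {\em paths}, each containing one leaf. For a path $P$, let $n_P$ be the number of tasks from the root to the leaf of $P$, inclusive, and put $\ell_P=|I_j|-n_P$. Let $I_P$ be the last $|P|+\ell_P$ slots of $I_j$ for an out-tree, and the first $|P|+\ell_P$ slots for an in-tree.

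Every feasible schedule runs $P$ inside $I_P$, so the pairs $(I_P,\ell_P)$ of all jobs form an $m$-feasible family. Say that $P$ is {\em above} another path $Q$ if it meets the route from $Q$ to the root. In that case
\begin{equation}
\label{eq:nested}
I_Q\subseteq I_P\qquad\text{and}\qquad\ell_P\le\ell_Q .
\end{equation}

Let $g_i=2^{2^i}$, and let $L$ be the least index with $g_L\ge6m$. Put $P$ in {\em group} $i$ if $i$ is the least index in $\{0,\dots,L\}$ with $|I_P|<2g_i\ell_P$. If there is no such index, call $P$ {\em tight}. A tight path has $|I_P|\ge12m\ell_P$.

\medskip
\noindent
\textbf{Algorithm.} Apply the budget rule to the tight paths. A selected path runs its ready task, if it has one. Give each group $48m$ machines. In slot $t$, consider the paths $P$ of the group that have a ready task and satisfy $t\in I_P$. Run these tasks on the machines of the group, as many as possible, preferring paths with shorter intervals.

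\medskip
\noindent
\textbf{Analysis.} The algorithm uses at most $16m+48m(L+1)=O(m\log\log(m+2))$ machines. Delays pass from one path to the next, so we must bound their total along each route. Let $X_P$ be the set of slots of $I_P$ in which $P$ has a ready task that is not run.

\begin{lemma}
\label{lem:route}
Let $\mathcal R$ consist of a path $Q$ and all paths above it. Then $\big|\bigcup_{P\in\mathcal R}X_P\big|\le\ell_Q$.
\end{lemma}

\begin{proof}
If $\mathcal R$ has tight paths, let $S$ be the interval of the lowest one. By~\eqref{eq:nested}, every tight $P\in\mathcal R$ has $|S\cap I_P|-\ell_P\ge|S|/2$. By~\eqref{eq:load}, there are at most $2m$ such paths. Each has $|X_P|\le\ell_Q/(4m)$ by Lemma~\ref{lem:budget}, so together they contribute at most $\ell_Q/2$ slots.

Now fix a group $i$ that meets $\mathcal R$, and let $H$ be its highest path in $\mathcal R$. Let $T\subseteq I_H$ be the union of the sets $X_P$ over its paths in $\mathcal R$. Let $\mathcal F$ be the set of all paths in group $i$, from any job, whose intervals meet $I_H$ and are no longer than $I_H$. In each slot of $T$, the algorithm runs tasks of $48m$ distinct paths of $\mathcal F$. Since the instance is feasible, the paths of $\mathcal F$ have at most $3m|I_H|$ tasks in total.

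If $i=0$, this gives $48m|T|\le3m|I_H|<12m\ell_H$, and so $|T|\le\ell_Q/4$.

If $i\ge1$, put $g=g_{i-1}$. Every path $P$ in the group satisfies $2g\ell_P\le|I_P|<2g^2\ell_P$. In particular $|P|\ge\frac34|I_P|$. Hence
\[
\sum_{P\in\mathcal F}|I_P|\le4m|I_H|\qquad\text{and}\qquad\sum_{P\in\mathcal F}|T\cap I_P|\ge48m|T| .
\]
By Lemma~\ref{lem:critical} with $q=2$, the paths with $g^2|T\cap I_P|\ge2\ell_P$ contribute at most $12m|T|$ to the second sum. Every other path has $|T\cap I_P|<2\ell_P/g^2\le|I_P|/g^3$. Therefore
\[
36m|T|\le\frac{4m|I_H|}{g^3}\le\frac{8m\ell_H}{g},
\]
and so $|T|\le\ell_Q/(4g_{i-1})$. Since $\sum_{i\ge1}1/g_{i-1}<1$, the groups $i\ge1$ contribute at most $\ell_Q/4$ slots in total. Adding the three contributions proves the lemma.
\end{proof}

We now show that every job $j$ meets its deadline. For a task $v$ of $j$, let $h_v$ be the number of tasks in a longest chain that starts at $v$, and put $b_v=d_j-h_v$. Suppose that some task $v$ has not run by the end of slot $b_v$, and choose one with $b_v$ as small as possible. Then every task $u$ that precedes $v$ has run by the end of slot $b_u<b_v$.

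Starting from $v$, repeatedly move to an immediate predecessor that ran last, until we reach a task without predecessors. This gives a chain $C$ consisting of $v$ and $c$ earlier tasks. Extending $C$ by a longest chain from $v$ gives a route between the root and a leaf. If $Q$ is the path of that leaf, then $n_Q=c+h_v$.

In each of the slots $r_j,\dots,b_v$, some task $u$ of $C$ is ready. Such a slot is at most $b_u$ and comes after all predecessors of $u$ have run. It therefore lies in $I_P$, where $P$ is the path of $u$. In all but $c$ of these slots the ready task is not run, and then the slot belongs to $X_P$. The number of such slots is
\[
b_v-r_j+1-c=|I_j|-n_Q+1=\ell_Q+1 .
\]
This contradicts Lemma~\ref{lem:route}, and completes the proof of Theorem~\ref{thm:trees}.

\end{document}
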